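# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE STABILIZED BANDWIDTH SELECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiu (1991) showed that his stabilized bandwidth estimate is asymptotically normal about the optimal bandwidth, with relative error of order $n^{-1/2}$. A short and self-contained proof of this theorem is given. The truncated squared sample characteristic function is linearized in a weighted $L^1$ norm by computing one expectation. This single bound yields the consistency of the selector, controls the random remainder for all bandwidths at once, and reduces the limit law to that of a sample mean. As in the original theorem, the characteristic function of the density has no zeros, and its squared modulus eventually lies between multiples of $\lambda^{-K_2}$ and $\lambda^{-K_1}$, where $10<K_1\le K_2<2K_1-10$. The other conditions are weakened. It is enough that the tails of the distribution decay like some power, that the kernel is a symmetric square integrable density with finite variance, and that the threshold constant is positive.

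*Key words and phrases.* Kernel density estimation, stabilized bandwidth selector, sample characteristic function, asymptotic linearity.

## 1. Introduction.

Let $X_1,\ldots,X_n$ be independent observations with density $f$, and let $w$ be a symmetric probability density. The accuracy of the kernel estimate

$$\hat f_\beta(x)=(n\beta)^{-1}\sum_{j=1}^n w\{(x-X_j)/\beta\}$$

depends mainly on the bandwidth $\beta$. Least squares cross-validation [Rudemo (1982), Bowman (1984)] finds the optimal bandwidth only up to a relative error of order $n^{-1/10}$; see Scott and Terrell (1987). Chiu (1991) traced this error to the high frequencies of the sample characteristic function, and discarded all frequencies beyond the first at which that function falls to the noise level. His main result, Theorem 4 of that paper, states that for sufficiently smooth $f$ the resulting estimate is asymptotically normal at the relative rate $n^{-1/2}$.

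The information bound for this problem was found by Fan and Marron (1992). Cutoff frequencies chosen by forms of cross-validation were studied in Chiu (1992) and Wu (1995), and a multivariate stabilized selector in Wu and Tsai (2004). Politis (2003) and Duval and Kappus (2019) analyzed threshold rules in which the threshold carries an additional logarithmic factor. Recent numerical comparisons are given in Thornton (2026). For the original rule, with its constant threshold, the only proof known to us is Chiu's. It uses cumulants of every order, a separate strong consistency theorem, and a five-term decomposition of the criterion whose derivatives must be controlled at a random bandwidth.

The proof given here needs none of these. The idea is to bound the error of the estimated spectrum in absolute value, before the kernel or the bandwidth enters. The selector sees that error only through integrals against bounded multiples of a fixed weight, so one weighted $L^1$ bound covers every bandwidth, including a random one. The rest is the mean value theorem. The probabilistic tools are the inequalities of Markov and Hoeffding and the central limit theorem for bounded summands.

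Section 2 defines the selector. The weighted $L^1$ bound is stated in Section 3. Section 4 states Chiu's theorem, in a slightly stronger form, and compares the two proofs. The assumptions and all proofs are in Section 5.

## 2. The risk and the stabilized criterion.

Let $\phi$ and $W$ be the characteristic functions of $f$ and $w$, and put

$$\tilde\phi(\lambda)=n^{-1}\sum_{j=1}^n e^{i\lambda X_j},\qquad \tilde\phi_d=\tilde\phi-\phi .$$

Then $E\tilde\phi_d=0$ and $E|\tilde\phi_d|^2=(1-|\phi|^2)/n$. Integrals in $x$ are over the real line, and integrals in $\lambda$ are over $(0,\infty)$ unless limits are shown. Write

$$R=\int w^2(x)\,dx,\qquad \mu=\int x^2w(x)\,dx,\qquad H=(1-W)^2,\qquad p=\pi^{-1}|\phi|^2 .$$

The Fourier transform of $\hat f_\beta-f$ is $W(\beta\lambda)\tilde\phi_d(\lambda)-\{1-W(\beta\lambda)\}\phi(\lambda)$. By Parseval's formula, the mean integrated squared error is therefore

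$$\mathrm{MISE}_n(\beta)=\frac{R}{n\beta}+B(\beta)-\frac1n\int p(\lambda)W^2(\beta\lambda)\,d\lambda, \tag{2.1}$$

where $B(\beta)=\int p(\lambda)H(\beta\lambda)\,d\lambda$. Let $\beta_{0n}$ minimize (2.1) over $\beta>0$, and set $\theta_{0n}=n^{1/5}\beta_{0n}$. The usual approximation to $n^{4/5}\mathrm{MISE}_n(n^{-1/5}\theta)$ is $A(\theta)=R/\theta+\mu^2G\theta^4/4$, with minimizer $\theta_0$, where

$$G=\int\{f''(x)\}^2dx=\int\lambda^4p(\lambda)\,d\lambda,\qquad \theta_0^5=R/(\mu^2G).$$

Fix a constant $c>0$ and let $\Lambda=\inf\{\lambda\ge0:|\tilde\phi(\lambda)|^2\le c/n\}$. The stabilized estimate $\hat\beta_S=n^{-1/5}\hat\theta_S$ minimizes, over $\beta>0$,

$$S_n(\beta)=\frac{\pi R}{n\beta}+\int_0^\Lambda\{|\tilde\phi(\lambda)|^2-n^{-1}\}\{W^2(\beta\lambda)-2W(\beta\lambda)\}\,d\lambda .$$

## 3. The error in the estimated spectrum.

The data enter $S_n$ only through

$$\hat p(\lambda)=\pi^{-1}\{|\tilde\phi(\lambda)|^2-n^{-1}\}\,1_{\{\lambda\le\Lambda\}},$$

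which we regard as an estimate of $p$. Indeed, $S_n(\beta)/\pi$ differs by a quantity free of $\beta$ from

$$\hat M_n(\beta)=\frac{R}{n\beta}+B(\beta)+\int\{\hat p(\lambda)-p(\lambda)\}H(\beta\lambda)\,d\lambda. \tag{3.1}$$

Also, $\hat G=\int\lambda^4\hat p(\lambda)\,d\lambda$ is Chiu's estimate of $G$. We measure the error of $\hat p$ in the norm

$$\|g\|=\int(1+\lambda^4)|g(\lambda)|\,d\lambda .$$

**THEOREM 1.** *Under Assumptions 1 and 2 of Section 5 (a zero-free $\phi$ with decay exponents $10<K_1\le K_2<2K_1-10$, and a power bound on the tails of $X_1$), for any $c>0$,*

$$\|\hat p-p\|=O_p(n^{-1/2}) \tag{3.2}$$

*and*

$$\hat G-G=\frac2n\sum_{j=1}^n\{f^{(4)}(X_j)-Ef^{(4)}(X_1)\}+o_p(n^{-1/2}). \tag{3.3}$$

## 4. The limit distribution.

The next result contains Theorem 4 of Chiu (1991).

**THEOREM 2.** *Under the conditions of Theorem 1 and Assumption 3 (a symmetric density $w$ with $R$ and $\mu$ finite), $\beta_{0n}$ exists for large $n$, and $\hat\beta_S$ exists with probability tending to 1. For any choice of these minimizers,*

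$$\hat\theta_S-\theta_{0n}=-\frac{\theta_0}{5G}(\hat G-G)+o_p(n^{-1/2}). \tag{4.1}$$

*Consequently $n^{1/2}(\hat\theta_S-\theta_{0n})$ converges in distribution to $N(0,\sigma_\theta^2)$, where*

$$\sigma_\theta^2=\frac{4\theta_0^6\mu^4}{\{A''(\theta_0)\}^2}\left[\int\{f^{(4)}(x)\}^2f(x)\,dx-\Big\{\int f^{(4)}(x)f(x)\,dx\Big\}^2\right].$$

**REMARK 1.** Chiu requires $c>1$, a finite third absolute moment of $w$, and decay of $W$ and $W'$ at the rate $\lambda^{-3}$. None of this is used here. In particular, Theorem 2 covers the rectangular and Epanechnikov kernels.

**REMARK 2.** Equation (3.3) also gives Chiu's Theorem 6 on $\hat G$. For the plug-in estimate $\hat\theta_P=\{R/(\mu^2\hat G)\}^{1/5}$, the delta method shows that $\hat\theta_P-\theta_0$ has the same expansion (4.1), which gives his Corollary 2. We do not reprove his other theorems, such as those on almost sure convergence.

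**REMARK 3.** Several ideas are kept from Chiu (1991): trapping $\Lambda$ between two powers of $n$, using a grid for the lower bound, splitting the spectral error into linear, quadratic and tail parts, and expanding the first-order condition. Hoeffding's inequality is a standard tool for thresholded characteristic functions; see Duval and Kappus (2019). The existence and limit of $\beta_{0n}$, which we obtain in passing, were studied more generally by Chacón, Montanero, Nogales and Pérez (2007).

**REMARK 4.** The savings over the original proof are the following.

(i) Chiu bounds $\Lambda$ from above through high moments of an integral of $|\tilde\phi_d|^2$. We look at finitely many frequencies and apply the central limit theorem. This makes rigorous the informal comment in his Section 7 that long runs above the threshold are exponentially unlikely.

(ii) No variance or higher moment of the quadratic term is computed. One first moment bound, (5.2), replaces the estimates of the five terms in his (8.3) and of their derivatives. The dependence of $\Lambda$ and $\hat\beta_S$ on the data needs no further argument.

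(iii) His consistency theorem, which rests on uniform relative approximation of the risk and the argument of Jennrich (1969), is not needed. We show only that $\hat\beta_S\to0$ in probability. The first-order condition then forces $\hat\theta_S\to\theta_0$.

(iv) The leading term is exactly a sample mean, so the cumulant calculations of his Lemmas 1 and 4 disappear.

## 5. Assumptions and proofs.

We use three conditions.

**ASSUMPTION 1.** The function $\phi$ has no real zeros, and $M_2\lambda^{-K_2}\le|\phi(\lambda)|^2\le M_1\lambda^{-K_1}$ for all large $\lambda$, where $M_1,M_2>0$ and $10<K_1\le K_2<2K_1-10$.

**ASSUMPTION 2.** For some $\alpha>0$, $P(|X_1|>x)=O(x^{-\alpha})$ as $x\to\infty$.

**ASSUMPTION 3.** The kernel $w$ is a symmetric probability density with $R<\infty$ and $\mu<\infty$.

Assumption 1 is the one in Chiu's Theorem 4. His second assumption includes ours with $\alpha=1$. His third implies ours, since $W(\lambda)=O(\lambda^{-3})$ makes $w$ square integrable. Because $K_1>10$, both $\|\phi\|$ and $\|p\|$ are finite. By Fourier inversion, $f$ has a version with the bounded fourth derivative

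$$f^{(4)}(x)=\pi^{-1}\,\mathrm{Re}\int\lambda^4\phi(\lambda)e^{-i\lambda x}\,d\lambda. \tag{5.1}$$

Two classical results are quoted.

- If $\bar Y$ is the mean of $n$ independent variables with values in $[-1,1]$, then $P(\bar Y\le E\bar Y-x)\le e^{-nx^2/2}$ for $x>0$ [Hoeffding (1963), Theorem 2].
- Suppose that, for each $n$, the vectors $Y_{n1},\ldots,Y_{nn}$ are independent and identically distributed, with dimension and bound free of $n$, and that $\mathrm{Cov}(Y_{n1})\to\Sigma$. Then $n^{-1/2}\sum_j(Y_{nj}-EY_{nj})$ converges in distribution to $N(0,\Sigma)$. This is a case of the Lindeberg–Feller theorem [van der Vaart (1998), Proposition 2.27].

Assumption 1 allows us to fix $a$ and $b$ with

$$\frac1{2K_1-10}<a<\frac1{K_2}\le\frac1{K_1}<b<\frac1{10}.$$

**LEMMA 1.** *Under Assumptions 1 and 2, $P(n^a\le\Lambda\le n^b)\to1$ for any $c>0$.*

**PROOF.** For the upper bound, take $t_n=n^\tau$ with $1/K_1<\tau<b$, and fix a positive integer $m$. Let $Y_{nj}$ be the vector with the $2m$ coordinates $\cos(kt_nX_j)$ and $\sin(kt_nX_j)$, $k=1,\ldots,m$. Since $\sup_{\lambda\ge t_n}|\phi(\lambda)|=o(n^{-1/2})$, its mean is $o(n^{-1/2})$, and the product-to-sum formulas show that its covariance matrix tends to $I/2$. By the central limit theorem, the $m$ variables $n|\tilde\phi(kt_n)|^2$ converge jointly in distribution to independent standard exponential variables. If $\Lambda>n^b$ and $n$ is large, all of them exceed $c$. Hence $\limsup P(\Lambda>n^b)\le e^{-cm}$, and $m$ is arbitrary.

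For the lower bound, let $\rho_n$ be the minimum of $|\phi|$ on $[0,n^a]$. By Assumption 1, $n\rho_n^2$ is at least a positive multiple of $n^{1-aK_2}$, and $1-aK_2>0$. We have

$$|\tilde\phi(\lambda)|\ge n^{-1}\sum_{j=1}^n\cos\{\lambda X_j-\arg\phi(\lambda)\},$$

and the right-hand side has mean $|\phi(\lambda)|$. So Hoeffding's inequality gives

$$P\{|\tilde\phi(\lambda)|\le\rho_n/2\}\le\exp(-n\rho_n^2/8),\qquad 0\le\lambda\le n^a .$$

Put $N=n^{2/\alpha}$. The interval $[0,n^a]$ contains only polynomially many multiples of $1/(nN)$, so with probability tending to 1, $|\tilde\phi|>\rho_n/2$ at all of them. By Assumption 2, $|\tilde\phi'|\le\max_j|X_j|\le N$ with probability $1-O(1/n)$. When both events occur and $n$ is large,

$$|\tilde\phi(\lambda)|\ge\rho_n/2-1/n>(c/n)^{1/2}\qquad\text{for all }\lambda\in[0,n^a],$$

and so $\Lambda\ge n^a$. □

**PROOF OF THEOREM 1.** Write $\hat p-p=\ell+r$, where $\ell(\lambda)=2\pi^{-1}\mathrm{Re}\{\phi(\lambda)\tilde\phi_d(-\lambda)\}$. Expanding $|\phi+\tilde\phi_d|^2$ shows that

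$$r=\pi^{-1}(|\tilde\phi_d|^2-n^{-1})\ \text{ on }[0,\Lambda],\qquad r=-p-\ell\ \text{ on }(\Lambda,\infty).$$

On the event in Lemma 1, $|r|$ is therefore bounded by

$$r^*=(|\tilde\phi_d|^2+n^{-1})1_{\{\lambda\le n^b\}}+(p+|\ell|)1_{\{\lambda>n^a\}},$$

which does not involve $\Lambda$. Since $E|\tilde\phi_d|^2\le1/n$, we have $E|\ell|\le n^{-1/2}|\phi|$, and

$$\begin{aligned}
E\|r^*\|&\le\frac2n\int_0^{n^b}(1+\lambda^4)\,d\lambda+\int_{n^a}^\infty(1+\lambda^4)\{p(\lambda)+n^{-1/2}|\phi(\lambda)|\}\,d\lambda\\
&=O(n^{5b-1})+O(n^{-a(K_1-5)})+o(n^{-1/2})=o(n^{-1/2}).
\end{aligned}\tag{5.2}$$

Also $E\|\ell\|\le n^{-1/2}\|\phi\|$. By Markov's inequality and Lemma 1, $\|r\|=o_p(n^{-1/2})$ and $\|\ell\|=O_p(n^{-1/2})$. This proves (3.2). It also proves (3.3), because by (5.1)

$$\int\lambda^4\ell(\lambda)\,d\lambda=\frac2n\sum_{j=1}^n\{f^{(4)}(X_j)-Ef^{(4)}(X_1)\}.\qquad\square$$

The second lemma is deterministic. Put $q(u)=H'(u)/u^3$ and $\psi(\beta)=\beta^2B'(\beta)$.

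**LEMMA 2.** *Under Assumptions 1 and 3, $q$ is bounded on $(0,\infty)$ and $q(0+)=\mu^2$. As $\beta\to0$,*

$$\psi(\beta)/\beta^5\to\mu^2G,\qquad \psi'(\beta)/\beta^4\to5\mu^2G .$$

**PROOF.** The function $W$ is real and twice continuously differentiable, with $W(0)=1$, $W'(0)=0$, $W''(0)=-\mu$ and $|W''|\le\mu$. Thus $\{1-W(u)\}/u^2$, $W'(u)/u$ and $W''(u)$ are bounded, and their limits at $0$ are $\mu/2$, $-\mu$ and $-\mu$. Now $H'=-2(1-W)W'$ and $H''=2(W')^2-2(1-W)W''$. Hence $q(u)$ and $q_2(u)=H''(u)/u^2$ are bounded, with limits $\mu^2$ and $3\mu^2$ at $0$. Dominated convergence justifies differentiating $B$ twice under the integral, and gives

$$\frac{B'(\beta)}{\beta^3}=\int\lambda^4p(\lambda)q(\beta\lambda)\,d\lambda\to\mu^2G,\qquad \frac{B''(\beta)}{\beta^2}=\int\lambda^4p(\lambda)q_2(\beta\lambda)\,d\lambda\to3\mu^2G .$$

Finally, $\psi'=2\beta B'+\beta^2B''$. □

**PROOF OF THEOREM 2.** *Step 1: the minimizers exist and tend to 0.* Let $T_n$ denote either (2.1) or (3.1). Since $|W|\le1$, the difference $T_n(\beta)-R/(n\beta)-B(\beta)$ is bounded in absolute value, for all $\beta$, by $\|p\|/n$ in the first case and by $4\|\hat p-p\|=o_p(1)$ in the second.

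The function $B$ is continuous with $B(0)=0$. It is positive for $\beta>0$, since $W(u)<1$ for $u\ne0$. It tends to $\int p(\lambda)\,d\lambda>0$ at infinity, by the Riemann–Lebesgue lemma. So for any $\varepsilon>0$, $\eta=\inf_{\beta\ge\varepsilon}B(\beta)$ is positive, and with probability tending to 1,

$$T_n(n^{-1/5})<\eta/2<\inf_{\beta\ge\varepsilon}T_n(\beta).$$

As $T_n$ is continuous and $T_n(0+)=\infty$, it then attains its minimum, and does so only in $(0,\varepsilon)$. Thus $\beta_{0n}\to0$, and $\hat\beta_S\to0$ in probability.

*Step 2: the first-order conditions.* The last term of (3.1) has derivative $\beta^3\Delta(\beta)$, where

$$\Delta(\beta)=\int\lambda^4\{\hat p(\lambda)-p(\lambda)\}q(\beta\lambda)\,d\lambda .$$

By (3.2) and the boundedness of $q$, $\sup_\beta|\Delta(\beta)|=o_p(1)$. Since $|W'(u)|\le\mu u$, the derivative of the last term of (2.1) is at most $2\mu\|p\|\beta/n$ in absolute value. Setting the derivatives of (3.1) and (2.1) equal to zero and multiplying by $n\beta^2$, we get

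$$n\psi(\hat\beta_S)=R-\hat\theta_S^5\Delta(\hat\beta_S),\qquad n\psi(\beta_{0n})=R+O(\beta_{0n}^3). \tag{5.3}$$

By Step 1 and Lemma 2, these equations read

$$\hat\theta_S^5\{\mu^2G+o_p(1)\}=R,\qquad \theta_{0n}^5\{\mu^2G+o(1)\}=R+o(1).$$

Hence $\hat\theta_S\to\theta_0$ in probability and $\theta_{0n}\to\theta_0$. Now subtract the equations in (5.3) and apply the mean value theorem to $\theta\mapsto n\psi(n^{-1/5}\theta)$. By Lemma 2,

$$\{5\mu^2G\theta_0^4+o_p(1)\}(\hat\theta_S-\theta_{0n})=-\hat\theta_S^5\Delta(\hat\beta_S)+O(n^{-3/5}). \tag{5.4}$$

*Step 3: the leading term.* On the event in Lemma 1, $\hat p$ vanishes beyond $n^b$. Splitting the integral there gives

$$|\Delta(\hat\beta_S)-\mu^2(\hat G-G)|\le\|\hat p-p\|\sup_{0<u\le\hat\beta_Sn^b}|q(u)-\mu^2|+2\sup_{u>0}|q(u)|\int_{n^b}^\infty\lambda^4p(\lambda)\,d\lambda .$$

By Step 2, $\hat\beta_Sn^b=O_p(n^{b-1/5})=o_p(1)$. So the first term is $o_p(n^{-1/2})$, by (3.2) and Lemma 2. The second is $O(n^{-b(K_1-5)})=o(n^{-1/2})$, since $b>a$. Substituting in (5.4) and using $\hat G-G=O_p(n^{-1/2})$ proves (4.1).

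By (3.3), (4.1) and the central limit theorem, $n^{1/2}(\hat\theta_S-\theta_{0n})$ has a centered normal limit with variance $4\theta_0^2\,\mathrm{Var}\{f^{(4)}(X_1)\}/(25G^2)$. This equals $\sigma_\theta^2$, because $A''(\theta_0)=2R\theta_0^{-3}+3\mu^2G\theta_0^2=5\mu^2G\theta_0^2$. □
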